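\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Exponentially Large Entanglements in Topological Interference Management with Alternating Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a $K$-user wired interference network with alternating connectivity, in which the transmitters know only the topology and each receiver hears at most one interferer at a time. A family of connectivity states is called entangled if joint encoding over it beats separate encoding in sum-rate, while this is impossible for every proper subfamily. Gherekhloo, Chaaban, and Sezgin found an entangled family of seven three-user states, two of which have to be used twice. We show that the largest entangled family has $2^{K\pm O(\log K)}$ states. The lower bound comes from an explicit family whose sum-capacity we determine for all state probabilities and every finite field. In this family, a zero-error code needs a block length doubly exponential in $K$ to gain a single symbol over separate encoding. For three users, we give an entangled family of eight states, one of which has to be used three times.
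\end{abstract}

\section{Introduction}
Accurate channel state information is expensive to deliver to the transmitters of a large network. Topological interference management (TIM) \cite{Jafar} asks what can be achieved when they know only which links are present. For a fixed topology with constant coefficients, this problem is closely related to index coding \cite{Jafar}. Fixed topologies with time-varying coefficients were studied in \cite{NA,NEA,DJ}.

If the topology itself varies, its states form parallel interference channels, and such channels need not be separable \cite{CJ}. Sun, Geng, and Jafar \cite{SGJ} found the two-user sum-capacity, in which a gain appears exactly when three particular states all occur. In \cite{GCS1}, the sum-capacity was found for the 27 equiprobable three-user states with at most one interferer per receiver. As in that work, we call states with this property \emph{Wyner-type}. The schemes in both papers resolve interference in a single state.

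In \cite{GCS2}, Gherekhloo, Chaaban, and Sezgin showed that interference may have to be resolved successively over several states. For seven Wyner-type states of three users, they obtained the sum-capacity
\begin{equation}
2+\min\Big\{\frac{\lambda_A}{2},\frac{\lambda_B}{2},\lambda_C,\lambda_D,\lambda_E,\lambda_F,\lambda_G\Big\} \label{eq:GCS}
\end{equation}
symbols per channel use, where $\lambda_S$ is the probability of state $S$. These states are entangled, in that the gain disappears if any one of them is missing. Their multiplicities in the scheme are also unequal, which leads to state splitting.

In this work, we ask how far these two effects can go. The examples of \cite{SGJ} and \cite{GCS2} have $K(K-1)+1$ states, one more than the number of cross links. This is the limit one would expect if a scheme only had to balance caused and resolved interference on each link. The true limit is exponential. For Wyner-type states over any finite field, we prove the following.
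\begin{itemize}
\item For three users, there is an entangled family of eight states with multiplicities $(3,2,2,2,2,2,1,1)$ (Theorem~\ref{th:three}).
\item For large $K$, there is an entangled family of at least $2^K/K^8$ states, with multiplicities ranging from $1$ to at least $2^{2^K/K^8}$ (Theorem~\ref{th:large}).
\item No entangled family has more than $K(K+1)2^{K-2}$ states (Theorem~\ref{th:limit}).
\end{itemize}
For comparison, there are $K^K$ Wyner-type states in total. For both of our families, the gain is an exact minimum as in \eqref{eq:GCS}. The converses cover nonlinear codes.

\section{System Model}
Transmitter (Tx) $i$ encodes a message $W_i$ for receiver (Rx) $i$ into a length-$n$ sequence $\X_i$ over $\mathbb{GF}(q)$. The $K$ messages are independent and uniform, and there is no feedback. In channel use $t$, Rx $j$ observes
\[
Y_j(t)=\sum_{i}h_{ji}(t)X_i(t).
\]
The direct links are always present. A \emph{state} $S$ is a set of cross links, where $i\to j$ means that Rx $j$ hears Tx $i$. We then call $j$ a \emph{listener} of $i$. Throughout, all states are Wyner-type.

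The state sequence is known to all nodes. The coefficients of the present links are nonzero and known at the receivers. They are drawn independently in each use, and independently of the messages, from an arbitrary law, which may be a point mass. The results depend neither on this law nor on $q$. Rates and entropies are measured in units of $\log q$.

Let $\cF$ be a family of states, in which $S$ occupies a fraction $\lambda_S$ of the channel uses. For $\cA\subseteq\cF$, let $\lambda_\cA=\sum_{S\in\cA}\lambda_S$, and let $\X_{i,\cA}$ be the part of $\X_i$ sent in these states. We write $C(\lambda)$ for the sum-capacity under vanishing average error probability, and $C_S$ for the sum-capacity of state $S$ alone. Separate encoding achieves $\sum_S\lambda_SC_S$.

The family is \emph{inseparable} if $C(\lambda)>\sum_S\lambda_SC_S$ for some distribution $\lambda$ on $\cF$. It is \emph{entangled} if it is inseparable and no proper subfamily is.

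\section{Sharing a Receiver in TIM}
A receiver can spend a channel use either on its desired signal or on learning interference. In this section, we show that every code induces such a division. This gives a way to prove many upper bounds at once, without designing a genie for each.

The \emph{type} of user $i$ in a state is $\tau=(i,N)$, where $N$ is its set of listeners. This type has an \emph{own port} $(\tau,i)$ and a \emph{listener port} $(\tau,j)$ for each $j\in N$. In any state, one own port and at most one listener port are present at each receiver.

Let $\cT_i$ be the set of types of user $i$ in $\cF$, and let $\cT_{ij}$ contain those with listener $j$. Given a code and $T\subseteq\cT_i$, let $H_i(T)$ be $1/n$ times the entropy of the symbols that Tx $i$ sends while its type is in $T$.

A \emph{sharing} assigns a number $x_S(\tau,j)\ge0$ to each port present in $S$, such that the numbers at each receiver sum to at most $\lambda_S$. Absent ports get zero. For a set $T$ of types, we write
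\[
y_j(T)=\sum_{\tau\in T}\sum_{S}x_S(\tau,j),
\]
and we drop the braces for singletons.

\begin{lemma}\label{lem:share}
Every length-$n$ code with rates $R_i$ and state frequencies $\lambda$ has a sharing such that, for all users $i\ne j$,
\begin{align}
y_i(\cT_i)&\ge R_i-\epsilon_n, \label{eq:rate}\\
y_i(T)&\le H_i(T) &&\text{for }T\subseteq\cT_i, \label{eq:own}\\
y_j(T)&\ge H_i(\cT_{ij})-H_i(\cT_{ij}\setminus T) &&\text{for }T\subseteq\cT_{ij}. \label{eq:listen}
\end{align}
Here $\epsilon_n\to0$ along any sequence of codes with vanishing error probability.
\end{lemma}

We use Edmonds' polymatroid intersection theorem \cite{Edmonds}. It states that if $\alpha,\beta$ are nondecreasing submodular functions on the subsets of $\cF$ that vanish on $\emptyset$, then
\[
\max\big\{\xi(\cF):\ \xi\in\mathbb{R}_{\ge0}^{\cF},\ \xi(\cA)\le\min\{\alpha(\cA),\beta(\cA)\}\ \ \forall\cA\big\}
=\min_{\cA}\,[\alpha(\cA^c)+\beta(\cA)],
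\]
where $\xi(\cA)=\sum_{S\in\cA}\xi_S$. The related matroid union theorem was applied to linear TIM schemes in \cite{NEA}.

\begin{proof}
Fix Rx $j$. Let $\Z$ be the sequence of input symbols interfering at Rx $j$, with zeros where there is no interferer. Define
\[
\alpha(\cA)=\tfrac1nH(\X_{j,\cA}),\qquad
\beta(\cA)=\lambda_\cA+\tfrac1n\big[H(\Z_{\cA^c})-H(\Z)\big].
\]
Both functions are submodular and vanish on $\emptyset$. Both are nondecreasing, the second because $H(\Z_S)\le n\lambda_S$. Let $\boldsymbol h$ denote the coefficients. By Fano's inequality, for every $\cA$,
\begin{align*}
n(R_j-\epsilon_n)&\le I(W_j;\Y_j|\boldsymbol h)=H(\Y_j|\boldsymbol h)-H(\Z)\\
&\le n\lambda_\cA+H(\X_{j,\cA^c})+H(\Z_{\cA^c})-H(\Z)=n[\alpha(\cA^c)+\beta(\cA)].
\end{align*}
Take a maximizer $\xi$ in Edmonds' theorem, and note that $\xi_S\le\beta(\{S\})\le\lambda_S$. In state $S$, give $\xi_S$ to the own port at Rx $j$ and $\lambda_S-\xi_S$ to the listener port, if there is one. This gives \eqref{eq:rate} and \eqref{eq:own} for user $j$.

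For $T\subseteq\cT_{ij}$, let $\cA$ be the set of states in which the type of $i$ is in $T$. Then $y_j(T)\ge\lambda_\cA-\beta(\cA)=\frac1nH(\Z_\cA|\Z_{\cA^c})$. As the users are independent, this equals the right side of \eqref{eq:listen}.
\end{proof}

For user $i$, put $d_i(T)=H_i(T)-y_i(T)$. This function is nonnegative and submodular, so
\begin{equation}
d_i(T\cap T')\le d_i(T)+d_i(T'),\qquad d_i(T\cup T')\le d_i(T)+d_i(T'). \label{eq:sub}
\end{equation}
The same property underlies the submodular complexity measures of \cite{Razborov}. For $T\subseteq\cT_{ij}$, put $e_j(T)=y_j(T)-y_i(T)$. Then \eqref{eq:listen} reads
\begin{equation}
e_j(T)\ge d_i(\cT_{ij})-d_i(\cT_{ij}\setminus T),\qquad\text{and in particular}\quad e_j(\cT_{ij})\ge d_i(\cT_{ij})\ge0. \label{eq:e}
\end{equation}

Now give each port a \emph{price} $\pi(\tau,j)\ge0$. The \emph{cost} of a receiver in state $S$ is the largest price of a port present there. Let $\kappa_S$ be the sum of the $K$ costs.

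\begin{lemma}\label{lem:price}
We have $C(\lambda)\le\sum_S\lambda_S\kappa_S$ for all $\lambda$, provided that
\begin{itemize}
\item[(P1)] the prices of the ports of each type sum to at least one, and
\item[(P2)] $\sum_{j\ne i}\sum_{\tau\in\cT_{ij}}\pi(\tau,j)e_j(\tau)\ge0$ for every user $i$ and every code.
\end{itemize}
\end{lemma}
\begin{proof}
By (P1), (P2), and the definition of a sharing,
\[
\sum_iy_i(\cT_i)\le\sum_{(\tau,j)}\pi(\tau,j)y_j(\tau)\le\sum_S\lambda_S\kappa_S .
\]
Apply \eqref{eq:rate} and let $n\to\infty$.
\end{proof}

Thus, the natural bookkeeping has one account per port, and there are exponentially many ports. The difficulty is that a transmitter can correlate its inputs across types, so these accounts are not independent. Our main construction uses this coupling to chain exponentially many types together, and \eqref{eq:sub} to rule out shortcuts.

\section{Main Results}
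\subsection{Eight states for three users}
\begin{theorem}\label{th:three}
The three-user network with the states $S_1,\dots,S_8$ of Table~\ref{tab:three} has sum-capacity
\[
C(\lambda)=2+\min\Big\{\frac{\lambda_{S_1}}3,\frac{\lambda_{S_2}}2,\frac{\lambda_{S_3}}2,\frac{\lambda_{S_4}}2,\frac{\lambda_{S_5}}2,\frac{\lambda_{S_6}}2,\lambda_{S_7},\lambda_{S_8}\Big\}.
\]
In particular, these eight states are entangled.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The eight states. Each $*$ is a fresh symbol that is sent only once.}
\label{tab:three}
\begin{tabular}{clcll}
\toprule
State & Cross links & Uses $w_r$ & Inputs in use $l=1,\dots,w_r$ & Costs of Rx 1, 2, 3\\
\midrule
$S_1$ & $1\to2$ & 3 & $(a_l,*,*)$ & $(t_1,\ 1,\ 1)$\\
$S_2$ & $1\to2$;\ \ $2\to1,3$ & 2 & $(a_l,b_l,*)$ & $(t_2,\ 1-t_1,\ 1)$\\
$S_3$ & $2\to1,3$ & 2 & $(*,b_l,*)$ & $(1,\ t_3-t_2,\ 1)$\\
$S_4$ & $2\to3$;\ \ $3\to1,2$ & 2 & $(*,b_l,c_l)$ & $(1,\ t_4,\ 1-t_3)$\\
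$S_5$ & $3\to1,2$ & 2 & $(*,*,c_l)$ & $(1,\ 1,\ t_5-t_4)$\\
$S_6$ & $1\to3$;\ \ $3\to1$ & 2 & $(a_{l+2},*,c_l)$ & $(1-t_5,\ 1,\ t_6)$\\
$S_7$ & $1\to3$;\ \ $2\to1$ & 1 & $(a_4,b_3,*)$ & $(1-t_6,\ t_7,\ 1)$\\
$S_8$ & $1\to2,3$;\ \ $2\to1$ & 1 & $(a_3,b_3,*)$ & $(1-t_7,\ t_8,\ 1)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
\emph{Achievability:} Consider the block of 15 channel uses in Table~\ref{tab:three}. The receivers decode in the following order.
\begin{itemize}
\item Rx 1 obtains $a_1,a_2,a_3$ from $S_1$, then $b_1,b_2$ from $S_2$, $b_3$ from $S_8$, $a_4$ from $S_7$, and $c_1,c_2$ from $S_6$.
\item Rx 2 obtains $b_1,b_2$ from $S_3$ and $b_3$ from $S_7$, then $a_1,a_2$ from $S_2$, $a_3$ from $S_8$, and $c_1,c_2$ from $S_4$.
\item Rx 3 obtains $c_1,c_2$ from $S_5$, then $b_1,b_2$ from $S_4$, and $a_3,a_4$ from $S_6$.
\end{itemize}
Each receiver now knows all of its interference. Hence the 22 fresh symbols are decoded along with the 9 named ones, giving $31=2\cdot15+1$ symbols. We repeat the block $\lfloor n\min_r\lambda_{S_r}/w_r\rfloor$ times. Every state has two users with no link between them, so each remaining use carries two symbols.

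\emph{Upper bound:} Let $0=t_0\le t_1\le\dots\le t_8$ satisfy $t_1+t_6+t_8=1$. For $\{i,j,k\}=\{1,2,3\}$, give listener $j$ the price $p_{ij}$ in the type $(i,\{j\})$ and the price $p'_{ij}$ in the type $(i,\{j,k\})$, as follows:
\[
\begin{array}{c|cccccc}
ij&12&13&21&23&31&32\\ \hline
p_{ij}&1-t_1&t_6&1-t_7&1-t_3&1-t_5&t_4\\
p'_{ij}&t_8&t_6&t_2&1-t_3&1-t_5&t_4
\end{array}
\]
The type $(3,\{2\})$ does not occur, and we include it with an empty input sequence. Each own port gets the smallest nonnegative price for which (P1) holds. The conditions on $t$ imply
\begin{equation}
p'_{ij}\le p_{ij}\le p'_{ij}+p'_{ik}. \label{eq:pp}
\end{equation}
Let $D_j=d_i(\cT_{ij})$ and $D_k=d_i(\cT_{ik})$. By \eqref{eq:sub}, $d_i(\cT_{ij}\cap\cT_{ik})\le D_j+D_k$. By \eqref{eq:e}, the contribution of listener $j$ to (P2) is therefore
\[
p'_{ij}\,e_j(\cT_{ij})+(p_{ij}-p'_{ij})\,e_j\big((i,\{j\})\big)\ge p_{ij}D_j-(p_{ij}-p'_{ij})(D_j+D_k).
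\]
After adding the contribution of listener $k$, the coefficient of $D_j$ is $p'_{ij}+p'_{ik}-p_{ik}$, which is nonnegative by \eqref{eq:pp}. The same holds for $D_k$, so (P2) is satisfied.

The resulting costs are listed in Table~\ref{tab:three}, and give $\kappa_{S_r}=2+t_r-t_{r-1}$. For a given $r$, set $t_s=0$ for $s<r$ and $t_s=1/w_r$ for $s\ge r$. Then $t_1+t_6+t_8=1$, and Lemma~\ref{lem:price} yields $C(\lambda)\le2+\lambda_{S_r}/w_r$.
\end{proof}

\subsection{Exponentially many states for $K$ users}
\begin{theorem}\label{th:large}
For every sufficiently large $K$, there are a family $\cF$ of at least $2^K/K^8$ Wyner-type states on $K$ users and positive integers $w_S$ such that, for every distribution $\lambda$ on $\cF$,
\begin{equation}
C(\lambda)=\sum_{S\in\cF}\lambda_SC_S+\min_{S\in\cF}\frac{\lambda_S}{w_S}. \label{eq:main}
\end{equation}
In particular, $\cF$ is entangled. The smallest $w_S$ is $1$, and the largest is at least $2^{2^K/K^8}$. The shortest zero-error code over $\cF$ that delivers at least one symbol more than separate encoding has length exactly $\sum_Sw_S$.
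\end{theorem}

We first need a long sequence of listener sets without shortcuts. It combines the revolving-door Gray code \cite{Knuth} with the checksum of Graham and Sloane \cite{GS}.

\begin{lemma}\label{lem:snake}
Let $\nu\ge2$ be even and $k=\nu/2+2\lceil\log_2\nu\rceil$. A set $\Omega$ of size $2k$ has a sequence $(P_s)$ of at least $\binom{\nu}{\nu/2}$ distinct $k$-subsets such that consecutive sets differ by exchanging one element, and
\begin{equation}
P_r\subseteq P_s\cup P_{s+1}\quad\Longrightarrow\quad r\in\{s,s+1\}. \label{eq:snake}
\end{equation}
\end{lemma}
\begin{proof}
The revolving-door code lists all $\nu/2$-subsets $G_1,G_2,\dots$ of $\{1,\dots,\nu\}$ once each, with consecutive sets differing by one exchange. Let $\chi_r$ be the sum of the elements of $G_r$ modulo $\nu$. Add two registers of $\lceil\log_2\nu\rceil$ bits each. A bit is represented by choosing one element of a private pair, so flipping it is also an exchange.

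Start with $G_1$ and the register contents $\chi_1,\chi_2$. For $r=1,2,\dots$, first move from $G_r$ to $G_{r+1}$. Then, if $G_{r+2}$ exists, change the register assigned to $\chi_r$ into $\chi_{r+2}$, flipping the differing bits one at a time. No set is visited twice.

If a step is a bit flip, the union of its two ends contains no other set of this format. Suppose that the step is from $G_r$ to $G_{r+1}$, and that the union contains a visited set with first part $G_t$. This set has the same register contents $\chi_r,\chi_{r+1}$ as the two ends. One of its registers holds $\chi_t$, so $\chi_t\in\{\chi_r,\chi_{r+1}\}$. Distinct $\nu/2$-subsets of $G_r\cup G_{r+1}$ omit distinct elements of it, and thus have distinct checksums. Hence $t\in\{r,r+1\}$, and the set is one of the two ends.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:large}]
\emph{Construction:} Take $\Omega$ and $k$ from Lemma~\ref{lem:snake}, and put
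\[
\eta=\frac1{2k+2},\qquad L=\lceil\log_2(16k+16)\rceil,\qquad\text{so that}\quad 2^{3-L}\le\eta .
\]
Number the sets of the lemma as $P_L,\dots,P_{M+1}$, and let $j_s$ be the element of $P_{s+1}\setminus P_s$. The users are
\begin{itemize}
\item the elements of $\Omega$, a \emph{hub} $0$, and three users $b,z,z'$,
\item users $g_0,\dots,g_L$, and users $f_r,f'_r$ for $1\le r\le L+1$,
\item at least three spare users, which bring the total to $K$.
\end{itemize}
This requires $2k+3L+10=\nu+7\log_2\nu+O(1)$ users. We choose the largest even $\nu$ that fits. Then $M-L$ is at least a constant times $2^K/K^{7.5}$, and so exceeds $2^K/K^8$ for large $K$.

Let $(a_s,a'_s)$ denote $(f_L,f'_L)$ if $s-L$ is even, and $(f_{L+1},f'_{L+1})$ otherwise. To \emph{give a leaf} to a user means to add a link from it to an otherwise isolated user, chosen from $\Omega$ or the spare users. The states are as follows.
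\begin{itemize}
\item $F_r$, for $1\le r\le L$, has the links $g_{r-1}\to f_r,f'_r$ and $f_r\to g_r$ and $g_r\to f_{r+1},f'_{r+1}$. If $r>1$, it also has $z'\to g_{r-1}$. Its twin $F'_r$ is obtained by exchanging $f_r$ and $f'_r$.
\item $A_s$, for $L\le s\le M$, has the links $j_s\to z\to0$, and the hub has the listeners $P_s\cup\{b,a_s\}$. Each of these listeners is given a leaf, except that in $A_L$ the user $a_L=f_L$ gets the link $a_L\to g_L$ instead. The twin $A'_s$ has $a'_s$ in place of $a_s$.
\item $B_s$, for $L\le s\le M$, has the link $j_s\to z$, and the hub has the listeners $P_s\cup\{j_s,b,a_s,a'_s,a_{s+1},a'_{s+1}\}$. The users $z,a_s,a'_s$ are given leaves. In $B_M$, so are $a_{M+1},a'_{M+1}$.
\end{itemize}
No state needs more than $k+2$ leaves, and at least $(k-1)+3$ are available. All states are Wyner-type. Their multiplicities are
\[
w_{F_r}=w_{F'_r}=2^{r-1},\qquad w_{A_s}=w_{A'_s}=2^{s-1},\qquad w_{B_s}=2^s .
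\]
The claims on $|\cF|$ and on the range of $w_S$ follow from the bound on $M-L$.

For each state, we define a set $Q_S$ of users that meets every cross link. In $F_r,F'_r$, it is $\{g_{r-1},g_r\}$. In $A_s,A'_s$, it consists of $z$ and the listeners of the hub. In $B_s$, it consists of the hub and the users given leaves. Silencing $Q_S$ delivers $c_S=K-|Q_S|$ symbols per use. Below, statements about $F_r$ and $A_s$ also apply to their twins, with $f'_r$ and $a'_s$ in place of $f_r$ and $a_s$.

\medskip\noindent
\emph{Achievability:} Take $w_S$ uses of each state $S$, and label them by binary strings. The uses of $F_r$ get the strings of length $r$ ending in $0$, and those of $F'_r$ get the strings of length $r$ ending in $1$. The uses of $A_s,A'_s$ are labeled in the same way by strings of length $s$. The uses of $B_s$ get all strings of length $s$. We speak of the $F$-use, $A$-use, or $B$-use $\sigma$, and write $\sigma^-$ for $\sigma$ without its last bit.

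For each string with $0\le|\sigma|\le M$, there is a message symbol $u_\sigma$. It belongs to user $g_{|\sigma|}$ if $|\sigma|<L$, and to the hub otherwise. There are also message symbols $v_\sigma$ and $t_\sigma$, which belong to the users sending them below. By default, the users in $Q_S$ are silent and all others send fresh symbols. The exceptions are:
\[
\begin{array}{ll}
F\text{-use }\sigma,\ |\sigma|=r<L: & g_{r-1}\text{ sends }u_{\sigma^-},\ \ g_r\text{ sends }u_\sigma,\ \ f_r\text{ is silent};\\
F\text{-use }\sigma,\ |\sigma|=L: & g_{L-1}\text{ sends }u_{\sigma^-},\ \ f_L\text{ sends }v_\sigma;\\
A\text{-use }\sigma,\ |\sigma|=L: & 0\text{ sends }u_\sigma,\ \ j_L\text{ sends }t_\sigma,\ \ z\text{ sends a fresh symbol},\ \ f_L\text{ sends }v_\sigma;\\
A\text{-use }\sigma,\ |\sigma|=s>L: & 0\text{ sends }u_\sigma+u_{\sigma^-},\ \ j_s\text{ sends }t_\sigma,\ \ z\text{ sends a fresh symbol};\\
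B\text{-use }\sigma,\ |\sigma|=s: & 0\text{ sends }u_\sigma,\ \ j_s\text{ sends }t_\sigma.
\end{array}
\]
Count $u_\sigma$ in the $F$-use $\sigma$ if $1\le|\sigma|<L$, and in the $B$-use $\sigma$ if $|\sigma|\ge L$. Count $v_\sigma$ in its $F$-use and $t_\sigma$ in its $A$-use. Then each use of $S$ accounts for exactly $c_S$ symbols, and $u_\emptyset$ is one more. Decoding proceeds as follows.
\begin{enumerate}
\item Each $u_\sigma$ reaches its own receiver without interference in the use where it is counted. So does $u_\emptyset$ in $F_1$.
\item Rx $j_s$ obtains $t_\sigma$ from the $A$-use $\sigma$, and then $u_\sigma$ from the $B$-use $\sigma$. Rx $z$ obtains $t_\sigma$ from the $B$-use $\sigma$.
\item Every receiver in $P_s\cup\{b\}$ obtains all $u_\sigma$ with $|\sigma|=s$ from the $A$-uses. For $s=L$, this is immediate. For $s>L$, it knows $u_{\sigma^-}$ by induction and step 2, because $P_s\subseteq P_{s-1}\cup\{j_{s-1}\}$.
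\item Rx $a_s$ obtains all $u_\sigma$ with $|\sigma|=s$ from $B_s$, where Tx $a_s$ is silent. If $s>L$, it then obtains all $u_\rho$ with $|\rho|=s-1$ from $A_s$. If $s=L$, it obtains its own symbols $v_\sigma$ from $A_L$.
\item For $r\le L$, Rx $f_r$ obtains all $u_\rho$ with $|\rho|=r-1$ from $F_r$, after cancelling $v_\sigma$ if $r=L$. Rx $g_L$ obtains all $v_\sigma$ from $F_L$ and $F'_L$.
\end{enumerate}
These steps give each receiver all the interference on its fresh symbols. The block therefore delivers $\sum_Sw_Sc_S+1$ symbols without error, for all nonzero coefficients. Repeating it as often as possible and encoding the remaining uses separately gives
\begin{equation}
C(\lambda)\ge\sum_S\lambda_Sc_S+\min_S\lambda_S/w_S. \label{eq:lower}
\end{equation}

\medskip\noindent
\emph{Upper bound:} Fix a state $S^*$. We construct prices with $\kappa_{S^*}=c_{S^*}+1/w_{S^*}$ and $\kappa_S=c_S$ for all other states. Arrange the states in the stages
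\[
\{F_1,F'_1\},\dots,\{F_L,F'_L\},\{A_L,A'_L\},\{B_L\},\dots,\{A_M,A'_M\},\{B_M\}.
\]
Going from right to left, define $\phi(S)=\psi(S)+\mathbf 1\{S=S^*\}/w_{S^*}$, where
\begin{align*}
&\psi(B_s)=\phi(A_{s+1})+\phi(A'_{s+1}), && \psi(A_s)=\psi(A'_s)=\phi(B_s),\\
&\psi(F_L)=\phi(A_L),\quad\psi(F'_L)=\phi(A'_L), && \psi(F_r)=\psi(F'_r)=\phi(F_{r+1})+\phi(F'_{r+1})\quad(r<L),
\end{align*}
and $\phi(A_{M+1})=\phi(A'_{M+1})=0$. The sum of $\phi$ over a stage is zero after the stage of $S^*$. By induction, at that stage and at each earlier one, it equals $1/w$, where $w$ is the multiplicity of the states in the stage. In particular, $\phi(F_1)+\phi(F'_1)=1$.

The prices are given in Table~\ref{tab:prices}, and all lie in $[0,1]$. Since $(k+1)\eta=1/2$, they sum to $1+\phi(A_s)-\psi(A_s)$ for the type of the hub in $A_s$, and likewise for its twin. They sum to one for all other types. Hence (P1) holds.

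\begin{table}[ht]
\centering
\caption{Prices for Theorem~\ref{th:large}. The types of $f'_r$ in $F'_r$ and of the hub in $A'_s$ are priced likewise.}
\label{tab:prices}
\begin{tabular}{lll}
\toprule
Type & Own port & Listener ports\\
\midrule
$(i,\emptyset)$ & $1$ & \\
a user with its leaf, or $(z',\{g_r\})$ & $0$ & $1$\\
$(g_{r-1},\{f_r,f'_r\})$, $r\le L$ & $1-\phi(F_r)-\phi(F'_r)$ & $f_r$: $\phi(F_r)$;\ \ $f'_r$: $\phi(F'_r)$\\
$(g_L,\{f_{L+1},f'_{L+1}\})$ & $0$ & $1/2$ each\\
$(f_r,\{g_r\})$ & $\psi(F_r)$ & $1-\psi(F_r)$\\
$(j,\{z\})$, $j\in\Omega$ & $\eta$ & $1-\eta$\\
$(z,\{0\})$ & $1-\eta$ & $\eta$\\
hub in $A_s$ & $\eta$ & each of $P_s$: $\eta$;\ \ $b$: $\frac12-\phi(B_s)$;\ \ $a_s$: $\phi(A_s)$\\
hub in $B_s$ & $\phi(B_s)-\psi(B_s)$ & each of $P_s\cup\{j_s\}$: $\eta$;\ \ $b$: $\frac12-\phi(B_s)$;\\
 & & $a_s,a'_s$: $0$;\ \ $a_{s+1}$: $\phi(A_{s+1})$;\ \ $a'_{s+1}$: $\phi(A'_{s+1})$\\
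\bottomrule
\end{tabular}
\end{table}

Next, we compute the costs. Every user not mentioned below has no listeners, so its receiver costs one.
\begin{itemize}
\item In $F_r$, the receivers $z'$ and $g_{r-1}$ cost $0$ and $1$ if $r>1$, and $1$ and $0$ if $r=1$. Rx $f_r$ costs $\phi(F_r)$, and Rx $g_r$ costs $1-\psi(F_r)$.
\item In $A_s$, the receivers $j_s$ and $z$ cost $\eta$ and $1-\eta$. The hub and its $k+2$ listeners together cost $1+\phi(A_s)-\psi(A_s)$. For $s=L$, this uses $\psi(F_L)=\phi(A_L)$.
\item In $B_s$, the receivers $j_s$ and $z$ cost $\eta$ and $1-\eta$. The hub costs $\phi(B_s)-\psi(B_s)$, and the users other than $z$ that were given leaves cost zero.
\end{itemize}
In each case, $\kappa_S=c_S+\phi(S)-\psi(S)$, as required.

It remains to check (P2). For a user $i\ne0$, each set $\cT_{ij}$ has at most one element, so (P2) follows from \eqref{eq:e}. For the hub, write $d=d_0$. Its types in the states $A_s,A'_s,B_s$ are distinct, and we name them after these states. Put
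\[
\Delta=\sum_{j\in\Omega}d(\cT_{0j})\ge0 .
\]
We bound the contributions of three groups of listeners.

\emph{(i) Listeners in $\Omega$.} Their price is always $\eta$. By \eqref{eq:e}, they contribute at least $\eta\Delta$.

\emph{(ii) Listener $b$.} Let $U_s=\{A_r,A'_r,B_r:L\le r\le s\}$. By \eqref{eq:snake}, the types whose listeners include $P_r$ are $A_r,A'_r,B_r$ and, if $r>L$, also $B_{r-1}$. Together with \eqref{eq:sub}, this gives
\[
U_s=\bigcup_{r=L}^s\ \bigcap_{j\in P_r}\cT_{0j},\qquad d(U_s)\le(s-L+1)\Delta .
\]
As a function of the type, the price of listener $b$ is
\[
\big(\tfrac12-\phi(B_L)\big)\mathbf 1_{\cT_{0b}}+\sum_{s=L}^{M-1}\big(\phi(B_s)-\phi(B_{s+1})\big)\mathbf 1_{\cT_{0b}\setminus U_s},
\]
where $0\le\phi(B_s)-\phi(B_{s+1})\le2^{-s}$. By \eqref{eq:e}, we have $e_b(\cT_{0b})\ge0$ and $e_b(\cT_{0b}\setminus U_s)\ge-d(U_s)$. So listener $b$ contributes at least
\[
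-\Delta\sum_{s\ge L}(s-L+1)2^{-s}=-2^{2-L}\Delta .
\]

\emph{(iii) Listeners $a_s,a'_s$.} Let $T_s=\{B_{s-1},A_s\}$ and $T'_s=\{B_{s-1},A'_s\}$, omitting $B_{s-1}$ if $s=L$. These listeners contribute
\[
\sum_{s=L}^M\big[\phi(A_s)\,e_{a_s}(T_s)+\phi(A'_s)\,e_{a'_s}(T'_s)\big].
\]
Let $V_s$ be the union of $\cT_{0j}$ over $j\in\Omega\setminus(P_{s-1}\cup P_s)$, with $P_{L-1}=\emptyset$. By \eqref{eq:sub}, $d(V_s)\le\Delta$. By \eqref{eq:snake}, the types with listeners that lie outside $V_s$ are $A_s,A'_s$ and, if $s>L$, also $A_{s-1},A'_{s-1},B_{s-1}$. Among these, $a=a_s$ is a listener exactly in $T_s$. Hence $\cT_{0a}\setminus T_s=\cT_{0a}\cap V_s$, and \eqref{eq:e} and \eqref{eq:sub} give
\[
e_a(T_s)\ge d(\cT_{0a})-d(\cT_{0a}\cap V_s)\ge-d(V_s)\ge-\Delta .
\]
The same holds for $a'_s$ and $T'_s$. As $\phi(A_s)+\phi(A'_s)\le2^{1-s}$, this group contributes at least $-2^{2-L}\Delta$.

The three contributions sum to at least $(\eta-2^{3-L})\Delta\ge0$, which proves (P2). Lemma~\ref{lem:price} now gives $C(\lambda)\le\sum_S\lambda_Sc_S+\lambda_{S^*}/w_{S^*}$ for every $S^*$, so \eqref{eq:lower} is an equality. Evaluating it at a single state shows that $C_S=c_S$, and \eqref{eq:main} follows.

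Finally, suppose that a zero-error code uses each state $S$ exactly $n_S$ times and delivers at least $\sum_Sn_SC_S+1$ symbols. Repeating this code and applying \eqref{eq:main} gives $n_S\ge w_S$ for all $S$. Our block meets these bounds with equality.
\end{proof}

\subsection{The limit on the number of states}
The next theorem shows that the number of states in Theorem~\ref{th:large} is optimal up to a polynomial factor in $K$.

\begin{theorem}\label{th:limit}
Every inseparable family of Wyner-type states on $K$ users has an inseparable subfamily of at most $K(K+1)2^{K-2}$ states. Consequently, the largest entangled family of Wyner-type states has $2^{K\pm O(\log K)}$ members.
\end{theorem}

\begin{proof}
The total number of ports is at most
\[
D=K\sum_{l=0}^{K-1}\binom{K-1}{l}(l+1)=K(K+1)2^{K-2}.
\]
By inseparability and Lemma~\ref{lem:share}, there is a code of some length $n$, with state frequencies $\lambda$ and a sharing $x$, for which the numbers $\rho_i=y_i(\cT_i)$ satisfy $\sum_i\rho_i>\sum_S\lambda_SC_S$. Regard each $x_S$ as a vector indexed by the ports, and consider the linear program
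\[
\text{minimize }\sum_S\theta_S\lambda_SC_S\quad\text{subject to}\quad\sum_S\theta_Sx_S=\sum_Sx_S,\quad\theta\ge0 .
\]
The all-ones vector is feasible and the objective is nonnegative. Hence there is a basic optimal solution $\theta$. It has at most $D$ nonzero entries, and it is not zero because $\sum_i\rho_i>0$. With $\lambda'_S=\theta_S\lambda_S$, we have $\sum_i\rho_i>\sum_S\lambda'_SC_S$.

It now suffices to prove the following claim. For every $\gamma>0$, with $\lceil mn\lambda'_S\rceil$ uses of each state $S$, the users can simultaneously send $mn\max\{\rho_i-\gamma,0\}$ symbols each, with vanishing error probability as $m\to\infty$. After normalizing $\lambda'$, this shows that its support is inseparable.

We use a standard random binning argument. For $\tau\in\cT_i$, let $U_\tau$ be the random sequence that Tx $i$ sends with type $\tau$ in the original code. For each new message of user $i$, independently draw a codeword $(U_\tau^m)_{\tau\in\cT_i}$, consisting of $m$ independent copies of $(U_\tau)_{\tau\in\cT_i}$. In a use $t$ in which its type is $\tau$, Tx $i$ sends $\Phi_{i,t}(U_\tau^m)$. The $\Phi_{i,t}$ are independent, uniformly random functions into $\mathbb{GF}(q)$, and are part of the code.

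Rx $j$ looks for a message of user $j$ and jointly typical sequences $(U_\tau^m)_{\tau\in\cT_{ij}}$, for each $i\ne j$, that together reproduce its output. The true sequences of all users are typical with probability tending to one. Suppose that they are, and that $\rho_j>\gamma$, since otherwise there is nothing to decode.

Classify the candidates with a wrong message by the sets $T_j\subseteq\cT_j$ and $T_i\subseteq\cT_{ij}$, $i\ne j$, of types on which their sequences differ from the true ones. Let $T$ be the union of these sets. By the usual typicality estimates \cite{EGK}, the expected number of candidates in this class is at most $q^{mn(E+\delta)}$, where $\delta>0$ can be made arbitrarily small and
\[
E=\rho_j-\gamma-H_j(\cT_j\setminus T_j)+\sum_{i\ne j}\big[H_i(\cT_{ij})-H_i(\cT_{ij}\setminus T_i)\big]\le y_j(T)-\gamma .
\]
The inequality follows from \eqref{eq:own} and \eqref{eq:listen}.

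Consider a use in which some port $(\tau,j)$ with $\tau\in T$ is present. Since the coefficients are nonzero, the candidate output and the true output differ by a uniform field element, independently across such uses. The number of these uses is at least
\[
mn\sum_S\theta_S\sum_{\tau\in T}x_S(\tau,j)=mn\,y_j(T),
\]
because the shares at Rx $j$ in state $S$ sum to at most $\lambda_S$. A candidate in the class therefore reproduces the output with probability at most $q^{-mn\,y_j(T)}$.

Each class thus contributes at most $q^{-mn(\gamma-\delta)}$ to the error probability, and the number of classes does not depend on $m$. Choosing $\delta<\gamma$ and fixing a good realization of the code proves the claim. The last assertion of the theorem follows by combining this bound with Theorem~\ref{th:large}.
\end{proof}

\section{Conclusion}
We studied how many connectivity states may have to be encoded jointly before the sum-rate improves at all. With at most one interferer per receiver and $K$ large, the maximum lies between $2^K/K^8$ and $K(K+1)2^{K-2}$. The ratio between multiplicities, which is two in \cite{GCS2}, can be three for three users and doubly exponential for $K$ users. The gain in the latter example is correspondingly small, at most $1/\sum_Sw_S$ symbols per channel use. We have not shown that eight states is the maximum for three users, and we give no upper bound on the multiplicities. Theorem~\ref{th:limit} does not cover states with several interferers at one receiver.

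\end{document}
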